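# The Multiple Knapsack Relaxation of the Module Design Problem: Optimal Cost with Almost No Extra Area

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferreira et al. relaxed the Module Design Problem for main frame computers to a multiple knapsack problem in which all items must be assigned and each cost coefficient is the product of an item coefficient and a module coefficient. We ask how much extra area is needed to attain the optimal cost in polynomial time. For arbitrary costs, the classical guarantee doubles the capacities. We show that for nonnegative product costs, and more generally for Monge costs with nondecreasing rows, the factor $1+\varepsilon$ suffices for every fixed $\varepsilon>0$. The number of modules and their capacities are arbitrary. The exponent of the running time is $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Under the Exponential Time Hypothesis it must be $\Omega(\varepsilon^{-1})$, even for equal capacities. Under the same hypothesis, makespan minimization on identical machines with hierarchical assignment restrictions has no efficient approximation scheme.

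**Key Words:** approximation scheme, generalized assignment problem, module design, Monge matrix, multiple knapsack problem, resource augmentation

## 1 Introduction

Ferreira, Grötschel, Martin, Weismantel, Kiefl and Krispenz [F93] modelled the assignment of electronic components (items) to the modules of a main frame computer and derived three relaxations of their model. The first, given by (3.1)–(3.4) in their paper, keeps only the area constraints. Its objective function charges $d_iD_k$ for putting item $i$ on module $k$. Here $d_i$ is the number of nets containing $i$, and $D_k$ is an average slope of the production cost of $k$.

In [F93] this program is transformed into a multiple knapsack problem. The approximation scheme known under that name [CK05] does not apply to it, since it assumes profits that are independent of the knapsack and may leave items unassigned. In fact, even the feasibility of the program is $\mathcal{NP}$-hard to decide. On the other hand, the areas in [F93] are only estimates, and some space is deliberately kept free. This suggests a question:

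*By how much must the modules be enlarged so that all items can be assigned in polynomial time, at no more than the original optimal cost?*

For arbitrary costs, a factor 2 suffices by a theorem of Shmoys and Tardos [ST93], and any factor below $3/2$ is $\mathcal{NP}$-hard to achieve [LST90]. Without costs, the factor $1+\varepsilon$ is possible [HS88]. It is even attained by an *efficient* scheme, that is, one whose exponent does not depend on $\varepsilon$ [J10]. Structured assignment costs have been studied for identical machines, which correspond to equal capacities [LLP12]. The closest result known to us is a recent approximation scheme of Li [L26] for identical machines that never exceeds a budget on the total assignment cost.

We prove that the factor $1+\varepsilon$ suffices for the costs of [F93] with arbitrary capacities, and we determine the necessary exponent up to a logarithmic factor, assuming the Exponential Time Hypothesis (ETH).

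The difficulty is that prices and capacities order the modules in two unrelated ways. A dynamic program that follows the prices has to remember how many items it has used from each of logarithmically many weight classes. This gives only quasi-polynomial time, as in the scheme of [BKTW13] for low rank scheduling. We round each of these counts to a multiple of, roughly, the number of much larger objects placed so far. The errors can be stored next to those objects, on modules that are no more expensive. The numbers of possible values of the rounded counts then form a telescoping product.

Section 2 describes the model and a preprocessing step. Section 3 introduces a shortest path relaxation. Section 4 relates paths to assignments and bounds the size of the network. Section 5 contains the lower bound. Under the ETH, it also settles the existence of an efficient scheme for tree-hierarchical restrictions, which was left open by Schwarz [S10].

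## 2 The Model

### Description of the Problem

We are given items $N=\{1,\dots,n\}$ with positive integer weights $f_i$, modules $M=\{1,\dots,m\}$ with positive integer capacities $F_k$, and rational costs $c_{ik}$. An *assignment* is a map $a\colon N\to M$. Its cost is $c(a):=\sum_i c_{i,a(i)}$, and the *load* of module $k$ is $\sum_{i:a(i)=k}f_i$. The assignment is *feasible* if no load exceeds the corresponding capacity.

Put $\Delta_{ik}:=c_{i,k+1}-c_{ik}$, so that

$$c(a)=\sum_{i\in N}c_{i1}+\sum_{k=1}^{m-1}\ \sum_{i:a(i)>k}\Delta_{ik}\ . \tag{2.1}$$

We call the costs *ordered* if

$$\Delta_{1k}\ge\Delta_{2k}\ge\dots\ge\Delta_{nk}\ge0\ ,\qquad\text{for all }k<m\ , \tag{2.2}$$

i.e., if $(c_{ik})$ is a Monge matrix with nondecreasing rows.

**Example:** Costs $d_iD_k$ with $d_i,D_k\ge0$ are ordered once we sort so that $d_1\ge\dots\ge d_n$ and $D_1\le\dots\le D_m$. A second example comes from *hierarchical restrictions*, under which item $i$ may only use the modules $1,\dots,\tau(i)$ (see [EL11]). They are expressed by the costs $\max\{0,k-\tau(i)\}$, which are ordered if $\tau$ is nondecreasing. ■

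**Theorem 2.1:** There is a deterministic algorithm that, given an instance with ordered costs and $0<\varepsilon\le\frac12$, does one of the following.

- It reports correctly that no feasible assignment exists.
- It returns an assignment in which every module $k$ has load at most $(1+\varepsilon)F_k$ and whose cost is at most that of every feasible assignment.

Its running time is $(nm/\varepsilon)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a fixed polynomial in the encoding length.

The proof is completed in section 4.

### Preprocessing

Logarithms are to base 2. Let $q$ be the smallest power of two with $q\ge32/\varepsilon$, so that $q\ge64$. We set

$$h:=1+\log q\ ,\qquad C:=5h\ ,\qquad P:=q^3\ ,\qquad L:=\lceil\log(nq)\rceil\ .$$

Let $U$ be the smallest power of two with $U\ge m2^{L+1}$. Then $q\le U\le8mnq$.

A *size* is a number $s=u2^\ell/q$ with integers $\ell$ and $q\le u<2q$. We call $\ell(s):=\ell$ its *level*. Thus $2^{\ell(s)}\le s<2^{\ell(s)+1}$, and there are $q$ sizes on each level. For $x>0$, let $\langle x\rangle$ be the smallest size that is at least $x$. Clearly $\langle x\rangle\le(1+1/q)x$. We define

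$$\hat f_i:=\langle f_i\rangle\ ,\qquad \hat F_k:=\big\langle(1+\tfrac1q)(1+\tfrac{16}q)F_k\big\rangle\le(1+\tfrac{19}q)F_k\ . \tag{2.3}$$

The *rank* of item $i$ is the number of items $j\le i$ with $\hat f_j=\hat f_i$.

The modules will be treated in stages $k=1,\dots,m$. Put

$$\mu_k:=\max_{j\le k}\ell(\hat F_j)\ ,\qquad\lambda_k:=\mu_k-L\ .$$

Both numbers are nondecreasing in $k$. The *window* $W_k$ is the set of sizes with levels in $[\lambda_k,\mu_k]$. Item $i$ is *tiny* at stage $k$ if $\ell(\hat f_i)<\lambda_k$.

If $k$ is the first stage at which $i$ is tiny, then $\ell(\hat F_k)=\mu_k$, and so $\hat f_i<2^{\lambda_k}\le\hat F_k/(nq)$. Hence

$$\text{the items that become tiny at stage }k\text{ have total weight at most }\hat F_k/q\ . \tag{2.4}$$

## 3 A Shortest Path Relaxation

### Boxes and Splits

We regard module $k$ as a *box* of size $\hat F_k$ that can be divided into smaller boxes. A *split* $\sigma=(s;s',s'')$ replaces a box of size $s$ by two boxes of sizes $s'\ge s''$ with $s'+s''=s$. Its level is $\ell(\sigma):=\ell(s)$.

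Let $s$ have level $\ell$, and let $s'$ be any of the $q$ sizes in $[s/2,s)$. Both numbers are multiples of $2^{\ell-1}/q=2^{\ell-h}$, and $s-s'<2^\ell$. Therefore $s-s'=u2^{\ell-h}$ with an integer $1\le u<2q$. This is a size of level at least $\ell-h$, so $(s;s',s-s')$ is a split.

It follows that there are $q^2$ splits on each level, and that a size of level $\ell$ occurs only in splits of levels $\ell,\dots,\ell+h$.

Let $A$ be the matrix whose entry $A_{s\sigma}$ is the change in the number of boxes of size $s$ caused by $\sigma$. Then

$$\sum_\sigma|A_{s\sigma}|\le2q^2(h+1)\le P-1\ ,\qquad\text{for every size }s\ . \tag{3.1}$$

The next lemma shows that splits suffice to describe a packing. The system of sizes and the parity argument are taken from [BDJR21]. Rounded pairwise merges are also used in [E26].

**Lemma 3.1:** Let $s,s_1,\dots,s_r$ be sizes with $s\ge(1+16/q)\sum_js_j$. Then finitely many splits divide a box of size $s$ into pieces that include distinct boxes of sizes $s_1,\dots,s_r$.

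**Proof:** A box yields a box of any smaller size $t$: halve it until its size is at most $2t$, and then split off $t$. A box of size $t_0$ also yields any two sizes $t\ge t'$ with $t+t'\le t_0$. Indeed, if $t\ge t_0/2$, we split off $t$ and obtain $t'$ from the rest. Otherwise we use one half of the box for each.

Hence it suffices to merge the list $s_1,\dots,s_r$ into a single size at most $s$, where a merge replaces $t,t'$ by $\langle t+t'\rangle$.

Two sizes $u2^\ell/q$ and $u'2^\ell/q$ of the same level with $u\equiv u'\pmod2$ merge without rounding. We perform such merges as long as possible. There remain sizes $t_1\le\dots\le t_p$ with the original sum and with at most two on each level. In particular,

$$T_j:=t_1+\dots+t_j\le2\sum_{\ell\le\ell(t_j)}2^{\ell+1}\le8t_j\ .$$

Now put $x_1:=t_1$ and $x_j:=\langle x_{j-1}+t_j\rangle$. If $x_{j-1}\le(1+16/q)T_{j-1}$, then $x_{j-1}+t_j\le2T_j\le16t_j$. Rounding therefore adds at most $16t_j/q$, and $x_j\le(1+16/q)T_j$. By induction, $x_p\le s$. ■

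### The Network

A node of the network will record, for each size $s$ in the current window, two numbers. The first is the number $z_s$ of boxes reserved for items. The second is a balance $e_s$ of unused boxes, which may be negative.

A *scale* for stage $k$ is a nonincreasing sequence $(g_\ell)_{\ell\in\mathbb Z}$ of powers of two with $g_\ell=U$ for $\ell<\lambda_k$ and $g_\ell=1$ for $\ell>\mu_k$. Let $b^k_s$ be the number of modules $j\le k$ with $\hat F_j=s$, and put $b^0:=0$.

A *state* of stage $k\ge1$ is a pair $(z,e)$ of integer vectors indexed by $W_k$ for which there is a scale $g$ such that the following holds for every $s\in W_k$, with $\ell=\ell(s)$:

$$g_\ell-1\le\sum_{t\in W_k:\ \ell(t)\ge\ell+C}z_t\ , \tag{3.2}$$

$$z_s\equiv0\pmod{g_\ell}\ ,\qquad0\le z_s\le2g_{\ell-C}\ , \tag{3.3}$$

$$e_s\equiv b^k_s\pmod{g_{\ell+C}}\ ,\qquad|e_s|\le P(g_\ell-1)\ . \tag{3.4}$$

We extend $z$ and $e$ by zeros to the levels above $\mu_k$. Stage 0 has the single state $(0,0)$.

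There is an *arc* from a state $(z,e)$ of stage $k-1$ to a state $(z',e')$ of stage $k$ if two conditions hold. First, $z'_s\ge z_s$ for all $s\in W_k$. Second, there is a nonnegative integer vector $y$, indexed by the splits with levels in $[\lambda_k,\mu_k]$, such that

$$z'_s+e'_s=z_s+e_s+(b^k_s-b^{k-1}_s)+(Ay)_s\ ,\qquad\text{for all }s\in W_k\ . \tag{3.5}$$

A state $(z,e)$ of stage $k$ *serves* item $i$ if $i$ is tiny at stage $k$, or if $\hat f_i\in W_k$ and the rank of $i$ is at most $z_{\hat f_i}$. Along an arc, a served item remains served. For $1\le k<m$, the *cost* of the state is the sum of $\Delta_{ik}$ over the items it does not serve.

By a *path* we mean a directed path from stage 0 to a state of stage $m$ that serves all items. Its *length* is $\sum_ic_{i1}$ plus the costs of its states. If $k(i)$ denotes the first stage at which the path serves $i$, then the length equals

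$$\sum_{i\in N}c_{i,k(i)}\ . \tag{3.6}$$

## 4 Relations between Paths and Assignments

Throughout this section the costs are ordered. We first show that the shortest path problem is a relaxation. The proof rounds cumulative counts, which keeps the errors from adding up over the stages.

**Theorem 4.1:** For every feasible assignment $a$ there is a path of length at most $c(a)$.

**Proof:** By (2.3) and Lemma 3.1, each box $\hat F_k$ can be divided into final pieces that include a box of size $\hat f_i$ for every item $i$ with $a(i)=k$. Fix such divisions. For the modules $1,\dots,k$ together, let $Y^k_\sigma$ count the applications of the split $\sigma$, and let $Z^k_s$ count the final pieces of size $s$, including the unused ones. Both vectors are nondecreasing in $k$ and vanish above level $\mu_k$. Moreover,

$$Z^k=b^k+AY^k\ . \tag{4.1}$$

These modules have total size less than $m2^{\mu_k+1}$. They therefore contain fewer than $U$ final pieces of level at least $\lambda_k$.

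For $\ell\ge\lambda_k$, let $g^k_\ell$ be the largest power of two not exceeding

$$1+\sum_{t:\ \ell(t)\ge\ell+C}Z^k_t\ ,$$

and put $g^k_\ell:=U$ for $\ell<\lambda_k$. This is a scale for stage $k$.

On each level $\ell\ge\lambda_k$, we round the entries of $Y^k$ and $Z^k$ up to multiples of $g^k_\ell$. Call the results $\bar Y^k$ and $z^k$, and set

$$e^k_s:=b^k_s+(A\bar Y^k)_s-z^k_s\ ,\qquad\text{for }\ell(s)\ge\lambda_k\ . \tag{4.2}$$

This is well defined, because row $s$ of $A$ involves only splits of level at least $\ell(s)$. All three vectors vanish above level $\mu_k$. For $k=0$ we take them to be zero.

We check that $(z^k,e^k)$ is a state. Let $s\in W_k$ have level $\ell$. Condition (3.2) follows from $z^k\ge Z^k$. The number $2g^k_{\ell-C}$ exceeds $Z^k_s$ and is a multiple of $g^k_\ell$, which gives (3.3). The splits in row $s$ have levels between $\ell$ and $\ell+h\le\ell+C$. Thus all rounded numbers in (4.2) are multiples of $g^k_{\ell+C}$, and rounding has increased each of them by at most $g^k_\ell-1$. Together with (4.1) and (3.1), this proves (3.4).

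Next we check the arcs. For $k\ge2$ and $\ell\ge\lambda_k$, the number $g^{k-1}_\ell$ divides $g^k_\ell$. Hence, for a split $\sigma$ of level $\ell$, the number $\bar Y^k_\sigma$ is a multiple of $g^{k-1}_\ell$ that is at least $Y^{k-1}_\sigma$. This implies $\bar Y^k_\sigma\ge\bar Y^{k-1}_\sigma$. In the same way, $z^k\ge z^{k-1}$ on $W_k$. For $k=1$ both inequalities are trivial. By (4.2), the vector $y:=\bar Y^k-\bar Y^{k-1}$ satisfies (3.5).

Finally, fix a stage $k$ and a size $s$. Among the items of rounded weight $s$, the number not served at stage $k$ is at most the number with $a(i)>k$. There are three cases:

- If $s$ lies below the window, all these items are served.
- If $s\in W_k$, the claim follows from $z^k_s\ge Z^k_s$.
- If $s$ lies above the window, all these items have $a(i)>k$.

In particular, all items are served at stage $m$. The unserved items of rounded weight $s$ are those of highest rank. By (2.2), the cost of the state of stage $k<m$ is therefore at most $\sum_{i:a(i)>k}\Delta_{ik}$. The statement now follows from (2.1). ■

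A path may use boxes that do not exist, since balances can be negative. Conditions (3.2) and (3.4) allow us to charge the missing boxes to much larger reserved ones.

**Theorem 4.2:** Every path yields an assignment whose cost is at most the length of the path and in which every module $k$ has load at most $(1+\varepsilon)F_k$.

**Proof:** Let $(z^k,e^k)$ be the states of the path, and let $y^k$ be a vector as in (3.5) for its $k$-th arc. We maintain a collection of boxes. Each box is located on a module and is either *free* or a *slot*.

At stage $k$ we add a free box of size $\hat F_k$ on module $k$. Then we go through the sizes $s\in W_k$ in decreasing order and perform three steps.

1. For every split $\sigma=(s;s',s'')$, apply $\sigma$ to $y^k_\sigma$ free boxes of size $s$. The pieces are free and stay on their module.
2. Turn $z^k_s-z^{k-1}_s$ free boxes of size $s$ into slots.
3. For each new slot, create on its module $P$ additional free boxes of every size with level in $[\lambda_k,\ell(s)-C]$.

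We claim that steps 1 and 2 never run out of boxes. Suppose the procedure has succeeded until it reaches $s\in W_k$ at stage $k$. All boxes of size $s$ produced at this stage are already present, since they come from module $k$ or from larger sizes. At every earlier stage, $s$ was either in the window or above it. Summing (3.5), we find that the number of boxes of size $s$ supplied so far, minus the number required up to and including the present steps, is

$$e^k_s+P\sum_{t\in W_k:\ \ell(t)\ge\ell(s)+C}z^k_t\ .$$

This number is nonnegative by (3.2) and (3.4), which proves the claim.

The boxes created in step 3 for one slot of size $s$ have total size at most

$$Pq\sum_{\ell\le\ell(s)-C}2^{\ell+1}=4q^4\,2^{\ell(s)-C}\le s/q\ .$$

Let $R_j$ be the final total size of the slots on module $j$. Splits preserve total size, so $R_j\le\hat F_j+R_j/q$. Hence $R_j\le(1+2/q)\hat F_j$.

Now consider an item $i$ and the first stage $k(i)$ at which it is served. If $i$ is tiny at that stage, we assign it to module $k(i)$. Otherwise, let $r$ be its rank. We put $i$ into the $r$-th slot of size $\hat f_i$, in order of creation. This slot exists at the end of stage $k(i)$, so it lies on one of the modules $1,\dots,k(i)$.

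Since the rows of the cost matrix are nondecreasing, the cost of this assignment is at most (3.6). No slot receives two items. By (2.3) and (2.4), the load of module $j$ is at most

$$(1+\tfrac3q)\hat F_j\le(1+\tfrac{23}q)F_j\le(1+\varepsilon)F_j\ .\qquad■$$

It remains to show that the network is small.

**Theorem 4.3:** The network has $U^{O(q\log q)}$ states. All states and arcs, with a vector $y$ for each arc, can be computed with $U^{O(q\log q)}$ arithmetic operations.

**Proof:** Fix a stage $k$. A scale is a monotone sequence of $L+1$ numbers chosen from $1+\log U$ values. There are at most $2^{L+1+\log U}\le U^2$ scales.

Fix a scale $g$. By (3.3) and (3.4), the number of choices of $(z_s,e_s)$ for a size of level $\ell$ is at most

$$3\,\frac{g_{\ell-C}}{g_\ell}\cdot3P\,\frac{g_\ell}{g_{\ell+C}}=9P\,\frac{g_{\ell-C}}{g_{\ell+C}}\ .$$

Along each residue class of $\ell$ modulo $2C$, the product of the last quotients telescopes to a number that is at most $U$. Thus

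$$\prod_{\ell=\lambda_k}^{\mu_k}\frac{g_{\ell-C}}{g_{\ell+C}}\le U^{2C}\ .$$

As $2^{L+1}\le U$, the stage has at most

$$U^2\big((9P)^{L+1}U^{2C}\big)^q=U^{O(q\log q)}$$

states. They can be listed by following this count and testing (3.2).

To test for an arc, we have to solve a system $(Ay)_s=w_s$, $s\in W_k$, in nonnegative integers, where $|w_s|\le3PU$. We first bound the solutions. Start with $3PU$ boxes of each size in $W_k$, and carry out the splits of a solution $y$ in order of decreasing size. This is possible because $3PU+w_s\ge0$. Every split adds one box and preserves the total size, and every box has size at least $2^{\lambda_k-h}$. Therefore

$$\sum_\sigma y_\sigma\le3PU\cdot q(L+1)\cdot2^{L+h+1}=U^{O(1)}\ .$$

Now choose the entries $y_\sigma$ one at a time, by decreasing level. The splits of level $\ell$ affect only the $q(h+1)$ rows of levels $\ell-h,\dots,\ell$. Once they have been treated, the rows of level $\ell$ are complete and can be compared with $w$ and forgotten. A dynamic program over the partial sums in these rows decides the system, and finds a solution if there is one, with $U^{O(qh)}$ operations. ■

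**Proof of Theorem 2.1:** Construct the acyclic network and compute a shortest path. If there is no path, the instance is infeasible by Theorem 4.1. Otherwise Theorems 4.1 and 4.2 give the required assignment.

In the procedure of Theorem 4.2, the boxes present at stage $k$ have total size at most $2m2^{\mu_k+1}$, and those produced by steps 1 and 3 have size at least $2^{\lambda_k-h}$. The procedure thus takes $U^{O(1)}$ steps. The time bound follows from Theorem 4.3, since $q<64/\varepsilon$ and $U\le8mnq$. ■

## 5 Limits of the Approximation

Without costs, the exponent can be made independent of $\varepsilon$ [J10]. We now show that, under the ETH, the objective function of [F93] rules this out.

We use the ETH in the following equivalent form [IPZ01]: there is an $\alpha>0$ such that satisfiability of 3-CNF formulas cannot be decided in time $O(2^{\alpha u})$, where $u$ is the number of variables plus the number of clauses. Our reduction passes truth values between exactly filled modules by pairs of items of almost equal weight. This device is familiar from hardness proofs in scheduling, see [MJ19], [MPR22].

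**Theorem 5.1:** Assume the ETH. There is a $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm with the guarantee of Theorem 2.1 runs in time $O(n^{\gamma/\varepsilon})$. This holds even if all capacities are equal, $n=4m$, and $c_{ik}=d_ik$ with integers $0\le d_i\le n^4$.

**Proof:** Put $r:=\lfloor1/(6000\varepsilon)\rfloor$, and let a formula with nonempty clauses be given.

*Vectors.* We start with the textbook reduction to the subset sum problem, which has one digit for each variable and each clause. Each literal gives a vector with a 1 in the digit of its variable and in the digits of the clauses containing it. Each clause gives two unit vectors for its own digit. The formula is satisfiable if and only if some of these $2u$ vectors add up to 1 in every variable digit and to 3 in every clause digit.

The sum of all vectors is at most 5 in each digit. We divide the digits into $r$ blocks of at most $\lceil u/r\rceil$ digits and read each block in base 6. No carries occur. We obtain an equivalent subset sum instance with $2u$ nonzero vectors $v\in\mathbb Z_{\ge0}^r$ and a target $t$, all with entries below $6^{\lceil u/r\rceil}$. Let $w$ be the sum of all these vectors; then $t\le w$. We write $|v|$ for the sum of the entries of $v$.

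*Modules.* For each vector $v$ we introduce a *ring* of $2|v|$ consecutive modules, so that $m=2|w|$. In this ring, $v_j$ of the modules in odd positions get the *label* $j$, for $j=1,\dots,r$. The modules in even positions get the label 0. We join positions by *links* of three kinds:

- kind 1: $(1,2),(3,4),\dots,(2|v|-1,2|v|)$;
- kind 2: $(2,3),(4,5),\dots,(2|v|-2,2|v|-1)$;
- kind 3: $(1,2|v|)$.

Every module is an end of two links, and these have different kinds. Links of the same kind span disjoint intervals of $M$.

*Items.* Put $G:=3r+1$, $H:=168G$, and $\kappa_p:=4^{p-1}G$ for $p=1,2,3$. All capacities are $8H$. For a module $k$ with label $j$ and links of kinds $p,p'$, set

$$E_k:=3H+8(\kappa_p+\kappa_{p'}+j)+2<4H\ .$$

There are three types of items. Those of the first two types carry a bit $\beta$.

- Each link of kind $p$ has two *link items* of weights $H+8\kappa_p+\beta$, one with $\beta=0$ and one with $\beta=1$.
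- For each label $j$ there are as many *label items* as there are modules with that label. They have weight $H+8j+2\beta$. The number of those with $\beta=1$ is $t_j$ if $j\ge1$, and $|w|-|t|$ if $j=0$.
- For each module $k$ there is a *blocker* $k$ of weight $8H-E_k>4H$.

There are $2m$ link items and $m$ label items. Their bits contribute $m+2|w|=2m$ to their weight, so their total weight is $\sum_kE_k$. Consequently a feasible assignment fills every module exactly.

In such an assignment each module holds exactly one blocker. It holds at most three other items, and hence exactly three. Consider the three items that accompany blocker $k$. Their bits contribute at most 6 to their weight. Reducing modulo 8, we see that they contribute exactly 2. The numbers $\kappa$ and the labels of the three items thus add up to $\kappa_p+\kappa_{p'}+j$. The labels contribute less than $G$, and each kind occurs at most three times. By the uniqueness of representations in base 4,

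$$\text{blocker }k\text{ lies with link items of kinds }p\text{ and }p'\text{ and an item of label }j\ . \tag{5.1}$$

*Orderly assignments.* Call a feasible assignment *orderly* if each blocker $k$ lies on module $k$ and the two items of each link lie on its two ends.

In an orderly assignment, the two link bits and the label bit on a module are $(0,0,1)$ or $(1,1,0)$. The two items of a link have different bits, so these patterns alternate around each ring. Select the vectors whose rings have label bit 1 in the odd positions. Counting the items with label $j\ge1$ and bit 1 shows that the selected vectors add up to $t$.

Conversely, a selection with sum $t$ prescribes alternating patterns in this way. They require $t_j$ items with label $j\ge1$ and bit 1, and $|w|-|t|$ items with label 0 and bit 1. These are exactly the numbers available. Hence an orderly assignment exists if and only if the formula is satisfiable.

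*Costs.* Define $\tau(i):=k$ for blocker $k$ and $\tau(i):=m$ for a label item. For a link item, let $\tau(i)$ be the later end of its link. Put $d_i:=3m^3(m-\tau(i))$ for blockers and $d_i:=m-\tau(i)$ for all other items. Every orderly assignment has the same cost $c^*$, which can be computed from the construction.

Consider a feasible assignment of cost at most $c^*$. If some blocker were not on its own module, the rearrangement inequality would give an extra cost of at least $3m^3$ for the blockers. The other items contribute at most $2m^3$ to $c^*$, so this is impossible.

By (5.1), the link items of each kind now occupy the ends of the links of that kind, one item per end. The coefficients $d_i$ decrease strictly from one such link to the next. By the rearrangement inequality again, the cost is at least $c^*$, with equality only if the assignment is orderly. Thus the formula is satisfiable if and only if there is a feasible assignment of cost at most $c^*$.

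*Running time.* All weights are integers and $8H\le5376r<1/\varepsilon$. A load of at most $(1+\varepsilon)8H$ is therefore at most $8H$. So an algorithm with the guarantee of Theorem 2.1 decides satisfiability.

We have $n\le96ur\,6^{u/r}$ and $1/\varepsilon\le12000r$. A running time of $O(n^{\gamma/\varepsilon})$ would give, including the construction, a total time of

$$\mathrm{poly}(u)\cdot\big(6^{12000\gamma u}+6^{O(u/r)}\big)\ .$$

If $6^{12000\gamma}<2^\alpha$ and $\varepsilon$ is small enough, this contradicts the ETH. ■

**Corollary 5.2:** Assume the ETH. For $\gamma$ as above and every sufficiently small fixed $\varepsilon>0$, the minimum makespan on identical machines with hierarchical restrictions cannot be approximated within $1+\varepsilon$ in time $O(n^{\gamma/\varepsilon})$.

**Proof:** In the construction above, drop the costs and require $a(i)\le\tau(i)$. Every orderly assignment meets these restrictions. Conversely, let a feasible assignment meet them. By induction on $k$, blocker $k$ lies on module $k$. By (5.1) and induction along the links of each kind, the items of every link lie on its ends. Hence the optimal makespan is $8H$ if the formula is satisfiable, and at least $8H+1$ otherwise. ■

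Hierarchical restrictions are the special case of the tree-hierarchical restrictions of [S10] in which the tree is a path. Under the ETH, neither problem has an efficient approximation scheme.

A known result shows that Theorem 2.1 does not extend to a sum of two product costs.

**Proposition 5.3:** Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm achieves the guarantee of Theorem 2.1 with a fixed $\varepsilon<1/7$ for all costs $d_iD_k+d'_iD'_k$ with positive coefficients, even if all capacities are equal.

**Proof:** In the restricted assignment problem with two resources, job $i$ has demands $\rho_i,\rho'_i$ and machine $k$ has supplies $\pi_k,\pi'_k$. The job may use the machine if $\rho_i\le\pi_k$ and $\rho'_i\le\pi'_k$. Unless $\mathcal P=\mathcal{NP}$, the makespan of this problem cannot be approximated within a factor below $8/7$ [MPR22].

We may assume that demands and supplies lie in $\{1,\dots,n+m\}$. Put

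$$c_{ik}:=(2n+1)^{\rho_i-\pi_k}+(2n+1)^{\rho'_i-\pi'_k}\ .$$

An assignment respects the restrictions if and only if its cost is at most $2n$. Binary search on the common capacity would therefore approximate the makespan within $1+\varepsilon$. ■

The exponents in Theorems 2.1 and 5.1 differ by a factor $O(\log\varepsilon^{-1})$, and we do not know whether it can be removed. Our results concern the first relaxation of [F93]. The staircase costs, the external wiring costs, and the cut and net constraints of the full Module Design Problem are not covered.

## References

[BDJR21] Berndt S, Deppert MA, Jansen K, Rohwedder L (2021) Load balancing: The long road from theory to practice. arXiv:2107.13638

[BKTW13] Bhaskara A, Krishnaswamy R, Talwar K, Wieder U (2013) Minimum makespan scheduling with low rank processing times. Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms

[CK05] Chekuri C, Khanna S (2005) A polynomial time approximation scheme for the multiple knapsack problem. SIAM Journal on Computing 35:713–728

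[E26] An EPTAS for makespan minimization on uniform machines (2026). Preprint, arXiv:2612.07761

[EL11] Epstein L, Levin A (2011) Scheduling with processing set restrictions: PTAS results for several variants. International Journal of Production Economics 133:586–595

[F93] Ferreira CE, Grötschel M, Martin A, Weismantel R, Kiefl S, Krispenz L (1993) Some integer programs arising in the design of main frame computers. ZOR – Methods and Models of Operations Research 38:77–100

[HS88] Hochbaum DS, Shmoys DB (1988) A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. SIAM Journal on Computing 17:539–551

[IPZ01] Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63:512–530

[J10] Jansen K (2010) An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables. SIAM Journal on Discrete Mathematics 24:457–485

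[L26] Li W (2026) Approximation algorithms for identical parallel machine scheduling with assignment costs. arXiv:2610.33666

[LLP12] Leung JYT, Lee K, Pinedo ML (2012) Bi-criteria scheduling with machine assignment costs. International Journal of Production Economics 139:321–329

[LST90] Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46:259–271

[MJ19] Maack M, Jansen K (2019) Inapproximability results for scheduling with interval and resource restrictions. arXiv:1907.03526

[MPR22] Maack M, Pukrop S, Rodriguez Rasmussen A (2022) (In-)approximability results for interval, resource restricted, and low rank scheduling. arXiv:2203.06171

[S10] Schwarz UM (2010) A PTAS for scheduling with tree assignment restrictions. arXiv:1009.4529

[ST93] Shmoys DB, Tardos É (1993) An approximation algorithm for the generalized assignment problem. Mathematical Programming 62:461–474
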